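# A short proof of eigenvalue clustering for updated preconditioners of diagonally modified linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia, De Simone, di Serafino and Morini introduced a class of preconditioners for the matrices $A+\Delta_k$, where $A$ is symmetric positive semidefinite and $\Delta_k$ is diagonal positive semidefinite. These preconditioners are updates of a positive definite seed $LDL^T$. Their main theorem states that, if the updated diagonal factor stays at bounded distance from $D+\Delta_k$, then $q$ sufficiently large entries of $\Delta_k$ produce $q$ eigenvalues of the preconditioned matrix close to 1. We give a short proof based on one matrix identity and a dimension count. It covers exact, incomplete and shifted seeds at once, and it allows the large entries to be in any positions. It also shows that $q$ entries larger than $\xi$ produce $q$ eigenvalues within $O(\xi^{-1/2})$ of 1, with a constant independent of $k$. For the class as a whole, neither the exponent nor the number $q$ can be improved.

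**Key words.** Sequences of linear systems, preconditioner updates, $LDL^T$ factorization, eigenvalue clustering.

**AMS subject classifications.** 65F08, 65F50, 15A42.

## 1. Introduction

We consider the preconditioning of linear systems

$$(A+\Delta_k)x_k=b_k,\qquad k=0,1,\ldots, \tag{1.1}$$

with $A\in\mathbb{R}^{n\times n}$ symmetric positive semidefinite and $\Delta_k$ diagonal positive semidefinite. Affine-scaling, trust-region and regularization methods all generate such sequences. Since a new factorization for each $k$ may be too costly, it is attractive to update a single symmetric positive definite (SPD) seed preconditioner $LDL^T$.

Updates for shifted systems were studied in [2, 6, 9]. Bellavia, De Simone, di Serafino and Morini [3] defined a class of updates $P_k$ for the general sequence (1.1); later developments concern nonsymmetric systems [5] and KKT systems [4]. The main spectral result of [3] is Theorem 2.4 (all numbering refers to the 2011 preprint). Under the boundedness condition (A.4) recalled below, it states that $q$ large entries of $\Delta_k$ force $q$ eigenvalues of $P_k^{-1}(A+\Delta_k)$ to be close to 1.

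The only proof we know is the one in [3]. It partitions the symmetrically preconditioned matrix into $2\times2$ blocks and estimates two of the blocks through several auxiliary matrices. It uses the Banach lemma, the bounds on triangular inverses in [8], and Weyl's perturbation theorem. It also takes the large entries of $\Delta_k$ to be the leading ones. That reduction needs further justification, because a symmetric permutation generally destroys the triangular form of $L$.

In this paper we precondition the error $A+\Delta_k-P_k$ instead of the matrix $A+\Delta_k$. Under (A.4) this error is bounded. The preconditioned error is therefore a bounded matrix times $D_k^{-1/2}$, where $D_k$ is the updated diagonal factor, and so it is small on a coordinate subspace of dimension $q$. A dimension count completes the proof. No partitioning, reordering or perturbation theorem is needed, and the only spectral result used is that a symmetric matrix has an orthonormal basis of eigenvectors.

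The ingredients are not new. For an exact seed, identity (2.2) below is the matrix form of the entrywise formulas in [3, Lemma 2.2]. We obtain it by the expansion familiar from SSOR preconditioning [1]. The boundedness of the error and of the inverse triangular factors is also observed in [3], although the former is not used there to prove Theorem 2.4. The dimension count is the standard argument behind the Courant–Fischer theorem [7, §8.1], and its conclusion is akin to Kahan's residual bound for clusters of eigenvalues [10, Chapter 11]. Our contribution is to combine these facts, and we prove each of them in the form needed.

Section 2 recalls the class and contains the proof, which consists of Lemma 2.2 and Theorem 2.3. Section 3 shows that the result is sharp, and section 4 concludes.

### 1.1. Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $e_i$ is the $i$th coordinate vector. Eigenvalues are counted with multiplicity. We write $\Delta_k=\mathrm{diag}(\delta_1^k,\ldots,\delta_n^k)$, with $\delta_i^k\ge0$. The factors of the seed are

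$$L=I+N,\qquad D=\mathrm{diag}(d_1,\ldots,d_n),$$

where $N$ is strictly lower triangular and $d_{\min}=\min_i d_i>0$. The error of the seed is $C=A-LDL^T$. Unless otherwise stated, no assumption is made on $C$.

## 2. The class of updated preconditioners

We first recall the class introduced in [3].

**Definition 2.1.** *The sequence $\{P_k\}$ is in $UFP(A,\Delta_k)$ if $P_k=L_kD_kL_k^T$, where $D_k=\mathrm{diag}(d_1^k,\ldots,d_n^k)$ and*

- (A.1) *$d_i^k\ge d_i+\delta_i^k$ for all $i$;*
- (A.2) *$\|D_k-D\|\le\sigma\|\Delta_k\|$ for some $\sigma>0$ independent of $k$;*
- (A.3) *$L_k=I+NS_k$, where $S_k=DD_k^{-1}$.*

The clustering theorem requires one more condition from [3]:

- (A.4) *$\|D+\Delta_k-D_k\|<\tau$ for some $\tau>0$ independent of $k$.*

By (A.1), the diagonal entries of $S_k$ lie in $(0,1]$.

### 2.1. Analysis for large diagonal entries

We define the error and the preconditioned error by

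$$E_k=A+\Delta_k-P_k,\qquad B_k=D_k^{-1/2}L_k^{-1}E_kL_k^{-T}D_k^{-1/2}. \tag{2.1}$$

Both matrices are symmetric.

**Lemma 2.2.** *Let $\{P_k\}\in UFP(A,\Delta_k)$. Then $B_k$ is similar to $P_k^{-1}(A+\Delta_k)-I$, and*

$$E_k=C+(D+\Delta_k-D_k)+ND(I-S_k)N^T, \tag{2.2}$$

$$\|L_k^{-1}\|\le\gamma:=1+\|N\|+\cdots+\|N\|^{n-1}. \tag{2.3}$$

*Proof.* Let $R=L_kD_k^{1/2}$. Then $P_k=RR^T$ and $B_k=R^T(P_k^{-1}E_k)R^{-T}$, while $P_k^{-1}E_k=P_k^{-1}(A+\Delta_k)-I$. This gives the similarity. Since $S_kD_k=D$, multiplying out yields

$$
\begin{aligned}
LDL^T&=D+ND+DN^T+NDN^T,\\
P_k&=D_k+ND+DN^T+NDS_kN^T,
\end{aligned}
$$

and (2.2) follows by subtraction. Finally, $NS_k$ is strictly lower triangular, so $L_k^{-1}=\sum_{j=0}^{n-1}(-NS_k)^j$. As $\|S_k\|\le1$, we get (2.3). □

If (A.4) holds, then (2.2) and $\|I-S_k\|\le1$ give

$$\|E_k\|\le\mu:=\|C\|+\tau+\|N\|^2\|D\|. \tag{2.4}$$

Neither $\gamma$ nor $\mu$ depends on $k$. We can now prove [3, Theorem 2.4], with an explicit threshold.

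**Theorem 2.3.** *Let $\{P_k\}\in UFP(A,\Delta_k)$ satisfy (A.4). Given $\varepsilon>0$, set*

$$\xi=\frac{\gamma^4\mu^2}{d_{\min}\,\varepsilon^2},$$

*which is independent of $k$. If $q$ diagonal entries of $\Delta_k$, in any positions, exceed $\xi$, then at least $q$ eigenvalues $\lambda$ of $P_k^{-1}(A+\Delta_k)$ satisfy $|\lambda-1|<\varepsilon$.*

*Proof.* Let $U=\mathrm{span}\{e_i:\delta_i^k>\xi\}$, so that $\dim U\ge q$. By (A.1), $\|D_k^{-1/2}\|\le d_{\min}^{-1/2}$, and $d_i^k>\xi$ whenever $\delta_i^k>\xi$. Hence (2.1), (2.3) and (2.4) give, for every nonzero $x\in U$,

$$\|B_kx\|\le\frac{\gamma^2\mu}{\sqrt{d_{\min}}}\,\|D_k^{-1/2}x\|<\frac{\gamma^2\mu}{\sqrt{d_{\min}\,\xi}}\,\|x\|=\varepsilon\|x\|.$$

Let $V$ be the span of the eigenvectors of $B_k$ whose eigenvalues have modulus at least $\varepsilon$. Since $B_k$ is symmetric, $\|B_kx\|\ge\varepsilon\|x\|$ for all $x\in V$. Thus $U\cap V=\{0\}$ and $\dim V\le n-q$. So at least $q$ eigenvalues of $B_k$ lie in $(-\varepsilon,\varepsilon)$, and the similarity in Lemma 2.2 gives the claim. □

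### 2.2. Inexact seeds and singular matrices

The proof above never inverts $A$ or $A+\Delta_k$, and it holds for any $C$. Theorem 2.3 therefore contains the case of an SPD matrix $A=LDL^T$, for which [3, Theorem 2.4] is stated. It also contains the extensions of that theorem asserted in [3, §2.2], where the seed is an incomplete factorization of $A$, or $A$ is singular and the seed is an exact or incomplete factorization of $A+\beta I$ with $\beta>0$.

**Remark 2.1.** The constant $\gamma$ may grow exponentially with $n$. If $A$ is SPD, with smallest eigenvalue $a$, it can be avoided. Assume (A.4), take any $\xi>0$, and let $U$ be as above, with $\dim U\ge q$. Set $H=A+\Delta_k$ and $G=H^{-1/2}E_kH^{-1/2}$. The eigenvalues of $G$ are the numbers $1-1/\lambda$, where $\lambda$ ranges over the eigenvalues of $P_k^{-1}H$. For $0\ne x\in U$ and $y=H^{1/2}x$, we have $\|y\|^2=x^THx>\xi\|x\|^2$, and so

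$$\|Gy\|=\|H^{-1/2}E_kx\|\le\frac{\mu}{\sqrt a}\|x\|<\frac{\mu}{\sqrt{a\xi}}\|y\|.$$

The same dimension count, applied to $G$ and $H^{1/2}U$, gives $q$ eigenvalues with $|1-1/\lambda|<\mu/\sqrt{a\xi}$.

### 2.3. Slowly varying sequences and normwise estimates

The other three theorems of [3, §2.1] also follow from Lemma 2.2.

**Theorem 2.4.** *Let $\{P_k\}\in UFP(A,\Delta_k)$ and $\zeta=\sigma(1+\|N\|^2)$. Then:*

1. *$\|E_k\|\le\|C\|+\zeta\|\Delta_k\|$.*
2. *Every eigenvalue $\lambda$ of $P_k^{-1}(A+\Delta_k)$ satisfies $|\lambda-1|\le\gamma^2(\|C\|+\zeta\|\Delta_k\|)/d_{\min}$, and exactly $n-\mathrm{rank}(E_k)$ eigenvalues equal 1.*
3. *If (A.4) holds and $\Delta_k\neq0$, then $\|E_k\|/\|A+\Delta_k\|\le\mu/\|\Delta_k\|$.*

*Proof.* By (A.1), the diagonal matrices $D_k-D-\Delta_k$ and $D(I-S_k)=S_k(D_k-D)$ lie entrywise between $0$ and $D_k-D$. By (A.2), both have norm at most $\sigma\|\Delta_k\|$, so (2.2) gives the first statement. The second follows from Lemma 2.2, because $\|B_k\|\le\gamma^2\|E_k\|/d_{\min}$ and the symmetric matrix $B_k$ has the same rank as $E_k$. The third follows from (2.4), since $\|A+\Delta_k\|\ge\|\Delta_k\|$ for positive semidefinite $A$. □

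With $C=0$, the three statements yield Theorems 2.1, 2.2 and 2.3 of [3], respectively.

## 3. Sharpness for two practical preconditioners

Theorem 2.3 places $q$ eigenvalues within $O(\xi^{-1/2})$ of 1. We show that this is best possible in the class, even for an exact seed, by using the two preconditioners of [3, §3]. Let

$$n=3,\quad w=e_2+e_3,\quad N=we_1^T,\quad D=I,\quad A=LL^T,\quad \Delta_k=\mathrm{diag}(k,k,0).$$

Here $C=0$, and $q=2$ entries of $\Delta_k$ tend to infinity. Set $g_k=k/(k+1)$. For both preconditioners, $L_k$ is given by (A.3) and $d_1^k=1+k$, so that

$$ND(I-S_k)N^T=g_kww^T,\qquad L_k^{-1}e_2=e_2,\qquad L_k^{-1}e_3=e_3.$$

*The number of eigenvalues.* The first preconditioner has $D_k=I+\Delta_k$, which clearly satisfies (A.1), (A.2) and (A.4). By (2.2), $E_k=g_kww^T$, and hence $B_k=g_k(D_k^{-1/2}w)(D_k^{-1/2}w)^T$. The eigenvalues of $P_k^{-1}(A+\Delta_k)$ are therefore

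$$1,\qquad 1,\qquad 1+g_k\,\frac{k+2}{k+1}.$$

The last one tends to 2, so $q$ cannot be replaced by $q+1$ in Theorem 2.3.

*The rate.* The second preconditioner has $D_k=\mathrm{diag}(1+k,\,1+k+g_k,\,1+g_k)$. It satisfies (A.1), (A.2) with $\sigma=2$, and (A.4) with $\tau=1$. By (2.2), $E_k=g_k(e_2e_3^T+e_3e_2^T)$, and hence $B_k=D_k^{-1/2}E_kD_k^{-1/2}$. The eigenvalues of $P_k^{-1}(A+\Delta_k)$ are

$$1,\qquad 1\pm\frac{g_k}{\sqrt{(1+k+g_k)(1+g_k)}}.$$

Two entries of $\Delta_k$ exceed $\xi=k-1$, yet the second closest eigenvalue to 1 is at a distance asymptotic to $(2\xi)^{-1/2}$. Thus $O(\xi^{-1/2})$ cannot be replaced by $o(\xi^{-1/2})$.

## 4. Conclusions

Under (A.1)–(A.4), the clustering theorem of [3] follows from the boundedness of $E_k$ and $L_k^{-1}$ and a dimension count. The argument applies to every SPD seed and to every placement of the large entries. It gives the optimal order for the distance of the $q$ clustered eigenvalues from 1; we make no claim that the constant is optimal.
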